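# Well-Separated Clusters and Efficiently Computable Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dunn's separation index β compares the distance between each cluster and the convex hulls of the others with the largest cluster diameter. Suppose that n rational points in a Euclidean space of unrestricted dimension have a 2-partition with β ≥ b, where b is fixed. Assuming P ≠ NP, we determine for every b the supremum g(b) of the indices that a polynomial time procedure can be guaranteed to reach. The function g is explicit and continuous. It vanishes exactly for b ≤ 1/√8, and it equals b exactly for b ≥ 1/√2. At b = 1/√8 it is NP-hard to reach even the index $n^{-1+\epsilon}$, although $1/(n-1)$ can be reached on every data set. The hardness results hold for every fixed number k ≥ 2 of clusters; the matching algorithm is for k = 2.

## 1. Introduction

In reference [1], Dunn compared two indices for a partition of a finite data set: the index α, which measures distances between clusters, and the index β, which measures distances from clusters to convex hulls. His Theorem 1 says that a k-partition with α > 1 is unique, and his Theorem 2 says that α ≥ β ≥ α − 1. Wang and Chen [2] later showed that α can be maximized in polynomial time for k = 2. Hence, if some 2-partition has β ≥ b > 1, it can be found. For b ≤ 1 these theorems guarantee nothing about the index β of the computed partition. A sharpened form of Dunn's inequality, given in Section 2, still guarantees nothing for b ≤ 1/√2.

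In this paper we determine how far such guarantees can be improved by any polynomial time method. For k = 2 and fixed b and ε, the index g(b) − ε can be reached whenever the index b is present (Theorem 2). For b < 1/√2, reaching g(b) + ε is NP-hard (Theorem 3). Some values of g are:

| b | ≤ 1/√8 ≈ 0.354 | 0.4 | 0.5 | 0.6 | 0.7 | ≥ 1/√2 ≈ 0.707 |
|---|---|---|---|---|---|---|
| g(b) | 0 | 0.065 | 0.198 | 0.333 | 0.607 | b |

The closest earlier work known to us is [2], which also approximates the largest α within a factor 2 for every k. By contrast, we show that approximating the largest β within $n^{1-\epsilon}$ is NP-hard for each fixed k ≥ 2.

Karnin et al. [3] studied separation by a hyperplane of maximum margin, and gave a polynomial time algorithm when the normalized margin is bounded below. That algorithm does not apply here, because a partition with β bounded below may have intersecting convex hulls. A point-to-hull margin was used in [4] to recover clusters with the help of oracle queries. We know of no previous approximation threshold for β.

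## 2. Separation Indices and the Function g

Let X be a set of n points in a Euclidean space with inner product $\langle u|v\rangle$, and let 2 ≤ k < n. In computational statements the points have rational coordinates and the dimension is part of the input. We write Co Y for the convex hull of Y, [u, v] for a segment, and B(c, R) for a closed ball.

For a partition P of X into k nonempty classes $X_i$, put

$$D(P)=\max_i \operatorname{diam}X_i,\qquad \delta(P)=\min_{i\ne j}\operatorname{dist}(X_i,\operatorname{Co}X_j).$$

The indices of [1] are

$$\alpha(k,P)=\min_{i\neq j}\operatorname{dist}(X_i,X_j)/D(P),\qquad \beta(k,P)=\delta(P)/D(P).$$

We put $\bar\beta(k)=\max_P\beta(k,P)$, and call a maximizing partition *maximally separated*.

Let y be a random vector with finitely many values and mean μ, and let y′ be an independent copy. With $\operatorname{Var}y=E\|y-\mu\|^2$, we have the standard identities

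$$E\|z-y\|^2=\|z-\mu\|^2+\operatorname{Var}y,\qquad \operatorname{Var}y=\tfrac12E\|y-y'\|^2. \tag{1}$$

If y takes its values in one class, then $\operatorname{Var}y\le D(P)^2/2$. Taking z in another class gives $\beta^2\ge\alpha^2-\frac12$. This is the sharpening mentioned above, and it is the usual argument for Jung's theorem.

For 0 < p ≤ ρ ≤ 1, define

$$\varphi_p(\rho)=\rho-\sqrt{1-p^2/\rho^2},\qquad \gamma(p)=\max\Big\{0,\ \min_{p\le\rho\le1}\varphi_p(\rho)\Big\}. \tag{2}$$

Put γ(p) = p for p > 1, and finally

$$g(b)=\gamma(\sqrt2\,b)/\sqrt2\qquad(b>0). \tag{3}$$

**Lemma 1.** The function γ is continuous, and γ(p) = 0 if and only if p ≤ 1/2. For 1/2 ≤ p < 1 we have γ(p) < p, and $\gamma(p)=\varphi_p(\rho)$ for some ρ with p < ρ ≤ 1.

*Proof.* Continuity follows on writing ρ = p + t(1 − p) with 0 ≤ t ≤ 1 and noting that γ(1) = 1.

The sign of $\varphi_p(\rho)$ is that of $p^2-\rho^2(1-\rho^2)$, and $\rho^2(1-\rho^2)$ attains its maximum 1/4 at ρ = 1/√2. Thus the minimum in (2) is negative, zero or positive according as p is less than, equal to or greater than 1/2.

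Finally, for p < 1 the derivative

$$\varphi_p'(\rho)=1-\frac{p^2}{\rho^2\sqrt{\rho^2-p^2}}$$

increases from −∞. So the minimum is less than $\varphi_p(p)=p$ and is attained at some ρ > p. (Q.E.D.)

The same derivative shows that the minimum lies at ρ = 1 when $p^4\ge1-p^2$. Consequently

$$g(b)=\frac1{\sqrt2}-\sqrt{\frac12-b^2}\qquad\text{for}\qquad \frac{\sqrt5-1}{4}\le b^2\le\frac12 .$$

The following elementary bound requires no assumption on X.

**Theorem 1.** A k-partition with β ≥ 1/(n − 1) can be found in polynomial time.

*Proof.* Start with the single class X and repeat the following step k − 1 times. Take a class of largest diameter Δ, project it on the line through two of its points at distance Δ, and split it at the largest gap between consecutive projections.

The two parts are separated by a slab of width at least Δ/(n − 1), and Δ ≥ D(P) for the final partition P. Any two final classes lie on opposite sides of one of these slabs. (Q.E.D.)

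## 3. Separation Which Can Be Found

Throughout this section k = 2. The condition δ(P) ≥ s involves arbitrarily many data points at once. We shall replace it by conditions on the classes of only two points at a time, using a few auxiliary centers found by enumeration. Three lemmas are needed.

Fix an integer M ≥ 2 and put N = M². Given D > 0, put

$$R^2=\Big(\frac12+\frac3M\Big)D^2. \tag{4}$$

For an N-tuple A of points, with repetitions allowed, let μ(A) and V(A) be the mean and variance of a uniformly chosen entry. Let

$$B(A)=\{x:\ \|x-\mu(A)\|^2\le V(A)+D^2/N\}.$$

The first lemma is a version of the known fact that enclosing balls have small core-sets [5].

**Lemma 2.** If Y is finite and nonempty with diam Y ≤ D, then some N-tuple A from Y satisfies Y ⊂ B(A) ⊂ B(μ(A), R).

*Proof.* Choose $A=(a_1,\dots,a_N)$ to maximize V = V(A). By (1),

$$2N^2V=\sum_{j,l}\|a_j-a_l\|^2\le N(N-1)D^2. \tag{5}$$

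Replacing $a_j$ by y ∈ Y cannot increase this sum, so

$$\sum_{l\ne j}\|y-a_l\|^2\le\sum_{l\ne j}\|a_j-a_l\|^2 .$$

Summing over j gives $N(N-1)(\|y-\mu(A)\|^2+V)\le2N^2V$. In view of (5),

$$\|y-\mu(A)\|^2\le V+\frac{2V}{N-1}\le V+\frac{D^2}N<R^2. \qquad\text{(Q.E.D.)}$$

The next lemma shows that either a partition has a short description, or each of its two hulls contains a good center for the *whole* data set.

**Lemma 3.** For fixed M, a list of 2-partitions can be computed from X and D² in polynomial time, with the following property. Suppose that $P=\{X_0,X_1\}$ is not on the list, that D(P) = D, and that δ(P) ≥ s > 0. Then s < R, and for i = 0, 1 there is a mean $m_i$ of an N-tuple from $X_i$ such that

$$X\subset B\big(m_i,\sqrt{2R^2-s^2}\big). \tag{6}$$

*Proof.* Read the subscript of $X_j$ modulo 2, and put $U_0=X$. For j = 0, …, N + 1, proceed as follows. If $U_j\cap X_j$ is empty, stop. Otherwise use Lemma 2 to choose a tuple $A_j$ from $U_j\cap X_j$ with $U_j\cap X_j\subset B(A_j)$, and put $U_{j+1}=U_j\cap B(A_j)$.

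If the process stops at step j, then $U_i\setminus U_{i+1}\subset X_{i+1}$ for i < j, and $U_j\subset X_{j+1}$. Thus $A_0,\dots,A_{j-1}$ determine P. Let the list consist of all 2-partitions obtained by this rule from sequences of at most N + 1 tuples from X. There are $n^{O(N^2)}$ such sequences.

If P is not on the list, then $A_0,\dots,A_{N+1}$ are all defined. Let $\mu_i$ and $V_i$ be their means and variances. For i ≤ N, the entries of $A_{i+1}$ lie in $B(A_i)$ and in $X_{i+1}$, whereas $\mu_i\in\operatorname{Co}X_i$. Therefore

$$s^2\le V_i+D^2/N<R^2. \tag{7}$$

Averaging over those entries and using (1), we also obtain

$$\|\mu_{i+1}-\mu_i\|^2+V_{i+1}\le V_i+D^2/N.$$

Sum this over 0 ≤ i < N and use $V_0\le D^2/2$. It follows that some j < N satisfies

$$\|\mu_{j+1}-\mu_j\|^2\le 3D^2/(2N).$$

Every x ∈ X belongs to $X_i$ for one i ∈ {j, j + 1}. By (1) and (7),

$$\|x-\mu_i\|^2\le D^2-V_i\le D^2-s^2+D^2/N,$$

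and also $\|x-\mu_i\|\le D$. By the triangle inequality, the squared distance from x to each of $\mu_j,\mu_{j+1}$ is at most

$$D^2-s^2+D^2\Big(\frac1{M^2}+\frac{\sqrt6}M+\frac3{2M^2}\Big)\le D^2-s^2+\frac{6D^2}{M}=2R^2-s^2 .$$

Take $m_0,m_1$ to be these two means in the appropriate order. (Q.E.D.)

We now convert distances from segments into distances from convex hulls.

**Lemma 4.** Let 0 < s < R, let Y be a finite nonempty subset of B(c, R), and let z be a point. Suppose that one of the following holds.

(i) z ∈ B(c, R), and dist(z, [c, y]) ≥ s for all y ∈ Y.

(ii) z ∉ B(c, R), and there is a point m such that $Y\cup\{z\}\subset B(m,\sqrt{2R^2-s^2})$ and dist(z, [m, (y + y′)/2]) ≥ s for all y, y′ ∈ Y.

Then dist(z, Co Y) ≥ Rγ(s/R).

*Proof.* We may assume R = 1.

*Case (i).* Take c = 0 and put ρ = ‖z‖, so that s ≤ ρ ≤ 1. We claim that

$$\langle y|z\rangle\le\sqrt{\rho^2-s^2}\qquad(y\in Y). \tag{8}$$

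This is clear if $\langle y|z\rangle\le0$. If $0<\langle y|z\rangle\le\|y\|^2$, the projection of z on the line through 0 and y lies in [0, y]. Hence $s^2\le\rho^2-\langle y|z\rangle^2/\|y\|^2$, which gives (8). If $\langle y|z\rangle>\|y\|^2$, then $s^2\le\|z-y\|^2<\rho^2-\langle y|z\rangle$, and (8) follows because $0\le\rho^2-s^2\le1$.

By linearity, (8) holds on Co Y. Each x ∈ Co Y therefore satisfies

$$\|z-x\|\ge\langle z-x|z\rangle/\rho\ge\varphi_s(\rho).$$

Since distances are nonnegative, this proves the assertion.

*Case (ii).* Put $\sigma=\sqrt{1-s^2}>0$. Since $\gamma(s)\le\varphi_s(1)=1-\sigma$, it suffices to exclude a point x ∈ Co Y with t = ‖z − x‖ < 1 − σ.

Suppose that x is such a point. Let y, y′ be independent, identically distributed random points of Y with mean x, and put w = (y + y′)/2, as in Maurey's sampling argument. We have ‖x − c‖ > 1 − t > 0, so (1) gives Var y ≤ 2t − t². Using σ < 1 − t, we obtain

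$$2t-t^2<s^2\le E\|z-w\|^2=t^2+\tfrac12\operatorname{Var}y\le t+\tfrac12t^2 .$$

Thus t > 2/3, and consequently σ < 1/3.

Now move the origin to m and divide all vectors by $\sqrt{2-s^2}=\sqrt{1+\sigma^2}$, keeping their names. Then Y and z lie in the unit ball, and still ‖z − x‖ < 1 − σ. Put

$$\tau=\frac{2\sigma}{1+\sigma^2}\in\Big(0,\frac35\Big),\qquad \kappa=\tau-\frac{\tau^2}2\in\Big(0,\frac12\Big).$$

Since τw ∈ [0, w] and $E\|w\|^2\le(1+\|x\|^2)/2$, the hypothesis gives

$$\frac{1-\sigma^2}{1+\sigma^2}\le E\|z-\tau w\|^2\le(1-\tau)\|z\|^2-\kappa\|x\|^2+\tau\|z-x\|^2+\frac{\tau^2}2. \tag{9}$$

We claim that

$$(1-\tau)\|z\|^2-\kappa\|x\|^2\le1-\tau-\kappa\sigma^2. \tag{10}$$

If ‖x‖ ≥ σ, this follows from ‖z‖ ≤ 1. If ‖x‖ < σ, use ‖z‖ ≤ ‖x‖ + 1 − σ. The function $\xi\mapsto(1-\tau)(\xi+1-\sigma)^2-\kappa\xi^2$ increases on [0, σ], because

$$(1-\tau)(1-\sigma)>\tfrac4{15}>\tfrac16>\kappa\sigma .$$

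Its value at ξ = σ is the right side of (10), which proves the claim.

By (10), the right side of (9) is strictly less than

$$1-\tau-\kappa\sigma^2+\tau(1-\sigma)^2+\frac{\tau^2}2=1-2\tau\sigma+\frac{\tau^2(1+\sigma^2)}2=\frac{1-\sigma^2}{1+\sigma^2}.$$

This contradicts (9). (Q.E.D.)

**Theorem 2.** Fix b > 0 and ε > 0. There is a polynomial time algorithm which, given X with $\bar\beta(2)\ge b$, finds a 2-partition with β ≥ g(b) − ε. If b > 1/√2, it finds a maximally separated 2-partition. The degree of the polynomial depends on b and ε.

*Proof.* By continuity of g, we may decrease b slightly and assume it rational, keeping b > 1/√2 if this held originally. Put $r=(1/2+3/M)^{1/2}$. Choose M so large that rγ(b/r) ≥ g(b) − ε, and also r < b if b > 1/√2.

The algorithm tries every distance D between two distinct data points, with s = bD and R = rD. For each D it records the partitions on the list of Lemma 3.

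It then tries all data points $x_0,x_1$ and all means $c_0,c_1,m_0,m_1$ of N-tuples from X such that (6) holds. For each choice it seeks a partition $\{Y_0,Y_1\}$ satisfying, for i = 0, 1:

(a) $x_i\in Y_i$, $Y_i\subset B(c_i,R)$, and $\operatorname{diam}Y_i\le D$;

(b) $\operatorname{dist}(z,[c_i,y])\ge s$ for all $y\in Y_i$ and $z\in Y_{1-i}$;

(c) $\operatorname{dist}(z,[m_i,(y+y')/2])\ge s$ for all $y,y'\in Y_i$ and all $z\in X\setminus B(c_i,R)$.

Represent the class of each data point by a Boolean variable. Every possible violation of (a), (b) or (c) is determined by the values of at most two variables. In (c) this is because z ranges over a set which does not depend on the partition.

The conditions therefore form an instance of 2-satisfiability, which is constructed by comparing rational squared distances and is solved in polynomial time [6]. The algorithm records one solution whenever there is one. Finally, it returns a recorded partition of largest index. The indices can be compared exactly by convex quadratic programming [7].

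To prove correctness, let $P=\{X_0,X_1\}$ be maximally separated and consider the trial D = D(P). Then δ(P) ≥ s. If P is on the list, we are done. This must happen when b > 1/√2, since then s > R.

Otherwise s < R. Choose $m_i$ by Lemma 3, choose $c_i$ by applying Lemma 2 to $X_i$, and choose any $x_i\in X_i$. Since $c_i,m_i\in\operatorname{Co}X_i$ and $X\setminus B(c_i,R)\subset X_{1-i}$, the partition P satisfies (a)–(c). Hence some solution $\{Y_0,Y_1\}$ is recorded in this trial.

Each $z\in Y_{1-i}$ satisfies one of the hypotheses of Lemma 4 with $Y=Y_i$, $c=c_i$ and $m=m_i$. The index of this solution is therefore at least

$$R\gamma(s/R)/D=r\gamma(b/r)\ge g(b)-\epsilon. \qquad\text{(Q.E.D.)}$$

## 4. Separation Which Cannot Be Found

We now show that the loss in Theorem 2 is unavoidable. We first isolate a combinatorial problem and then realize it geometrically.

A *q-system* consists of Boolean variables, including two distinguished ones T and F, together with constraints $(v;v_1,\dots,v_q)$. Variables may be repeated in a constraint. An assignment satisfies a constraint

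- *strongly* if $v_i$ differs in value from v for at most one index i;
- *weakly* if $v_i$ agrees in value with v for at least one index i.

A *strong solution* gives T and F different values and satisfies all constraints strongly. A *weak solution* is defined in the same way.

We use two published results.

*Label cover* [8, 9]. An instance is a bipartite graph with a map $\pi:\{1,\dots,L\}\to\{1,\dots,L\}$ attached to each edge (u, u′). A labelling ℓ satisfies that edge if π(ℓ(u)) = ℓ(u′). For each η > 0 there is an L such that it is NP-hard to distinguish instances in which some labelling satisfies all edges from instances in which every labelling satisfies less than a fraction η.

*Simon's theorem* [10]. For each q there is a constant C(q) with the following property. If, at every input, fewer than q single-coordinate changes alter the value of a Boolean function, then the function depends on at most C(q) coordinates.

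The next proof is the standard reduction for promise constraint problems whose polymorphisms depend on boundedly many coordinates; see [11, 12].

**Lemma 5.** For each fixed q ≥ 2, it is NP-hard to distinguish q-systems with a strong solution from q-systems with no weak solution.

*Proof.* The constraint (v; v′, …, v′) expresses equality of v and v′ in both the strong and the weak sense.

Take a label cover instance with η = 1/C(q). Introduce T, F, and a variable (u, ξ) for each vertex u and each $\xi\in\{0,1\}^L$. For each vertex u, impose the equalities (u, 0…0) = F and (u, 1…1) = T. For each edge (u, u′) with map π and each ξ, impose (u, ξ∘π) = (u′, ξ). Finally, for all u, all ξ and all distinct $i_1,\dots,i_q$, impose

$$\big((u,\xi);\ (u,\xi^{i_1}),\dots,(u,\xi^{i_q})\big), \tag{11}$$

where $\xi^i$ is ξ with its i-th coordinate changed.

If ℓ satisfies every edge, then T = 1, F = 0 and $(u,\xi)=\xi_{\ell(u)}$ define a strong solution.

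Conversely, take a weak solution, and let $f_u(\xi)$ be the value of (u, ξ). The function $f_u$ is not constant. By (11) and Simon's theorem, the set $I_u$ of coordinates on which it depends has between 1 and C(q) elements. On an edge we have $f_{u'}(\xi)=f_u(\xi\circ\pi)$, and hence $I_{u'}\subset\pi(I_u)$.

Choose the labels $\ell(u)\in I_u$ independently and uniformly. Each edge is then satisfied with probability at least 1/C(q), so some labelling satisfies at least a fraction η of the edges. (Q.E.D.)

**Lemma 6.** Fix k ≥ 2 and 1/2 ≤ p < 1. There is a q ≥ 2 such that, for every q-system with at least three variables and every integer K ≥ 2, the set X constructed below has the following properties.

(i) If the system has a strong solution, then $\bar\beta(k)\ge p/\sqrt2$.

(ii) If it has no weak solution, then $\bar\beta(k)\le\max\{\gamma(p)/\sqrt2,\ 2/K\}$.

*Proof.* Take ρ from Lemma 1 and put $a=\sqrt{1-p^2/\rho^2}$. Then a > 0 and ρ − a = γ(p). Let q be the least integer with $q\ge\max\{2,a^{-2}\}$.

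*Construction.* For each variable v other than T and F, add an *auxiliary constraint* (v; T, F). A strong solution satisfies the auxiliary constraints strongly. A nonconstant assignment with T = F fails to satisfy one of them even weakly.

To each constraint $(v;v_1,\dots,v_l)$, original or auxiliary, assign its own block of l coordinates. In that block take a unit vector e, and unit vectors $w_1,\dots,w_l$ orthogonal to e which form a regular simplex centered at 0. Thus $\sum w_i=0$ and $\langle w_i|w_j\rangle=-1/(l-1)$ for i ≠ j. Use the same coordinate vectors in all blocks of the same size.

Define the *terminals* of the constraint by

$$z=\rho e,\qquad y_i=ae+(p/\rho)w_i\quad(1\le i\le l).$$

We say that v *owns* z and that $v_i$ owns $y_i$. We have

$$\|y_i\|=1,\qquad\langle z|y_i\rangle=\rho a,\qquad\langle y_i|y_j\rangle=\frac{la^2-1}{l-1}\quad(i\ne j), \tag{12}$$

and

$$\Big\|z-\frac1l\sum_i y_i\Big\|=\gamma(p). \tag{13}$$

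To each variable v assign a new coordinate unit vector $h_v$. Let $Z_v$ consist of the points

$$t\cos\theta_j+h_v\sin\theta_j,\qquad\theta_j=2\arctan(j/K),\quad0\le j\le K, \tag{14}$$

where t ranges over the terminals owned by v. The sets $Z_v$ are disjoint and lie in the unit ball. Each chain (14) runs from t to $h_v$ in steps of length at most 2/K, so $Z_v$ is connected by such steps.

Let Z be the union of the sets $Z_v$. The set X consists of Z and k − 2 *remote points*, each equal to K times a further new coordinate unit vector. (Similar padding is used in [2].)

*Proof of (i).* Divide Z into two classes by placing each $Z_v$ according to the value of v in a strong solution. Let each remote point be a class by itself.

Two terminals in the same class have nonnegative inner product. In different blocks the product is zero. Within a block this follows from (12) and the choice of q, except possibly for the pair $y_1,y_2$ of an auxiliary constraint. Those two belong to T and F, and so lie in different classes.

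By (14), any two points of Z in the same class therefore have nonnegative inner product. Since they lie in the unit ball, D(P) ≤ √2.

Next, for each terminal t we find a unit vector $\nu_t$ in its block such that

$$\langle\nu_t|t\rangle\ge p,\qquad\langle\nu_t|t'\rangle\le0\ \text{ for every terminal }t'\text{ of the other class.} \tag{15}$$

Only terminals t′ in the same block need be checked.

- If $t=y_i$, take $\nu_t=w_i$. Its product with $y_i$ is p/ρ ≥ p, and its products with all the other terminals are nonpositive.
- If t = z and every $y_i$ is in the class of z, take $\nu_t=e$.
- Otherwise t = z and, because the solution is strong, exactly one $y_i$ is in the other class. Take $\nu_t=(p/\rho)e-aw_i$. Its products with z and $y_i$ are p and 0.

Now let $x=t\cos\theta+h_v\sin\theta$ be a point of Z, and consider the unit vector $\nu=\nu_t\cos\theta+h_v\sin\theta$. By (15),

$$\langle\nu|x\rangle\ge p\cos^2\theta+\sin^2\theta\ge p,$$

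whereas $\langle\nu|x'\rangle\le0$ for every x′ in the other class of Z. Thus x is at distance at least p from the convex hull of that class. The distances in δ(P) that involve a remote point are at least K. Hence δ(P) ≥ p, which proves (i).

*Proof of (ii).* Let P be any k-partition of X. The set Z meets at least two classes, so δ(P) ≤ 2. If some remote point is not a class by itself, then D(P) ≥ K and β ≤ 2/K.

Otherwise Z is divided into exactly two classes. Two of the vectors $h_v$ share a class, so D(P) ≥ √2. If some $Z_v$ meets both classes, then δ(P) ≤ 2/K, and again β ≤ 2/K.

In the remaining case, P defines a nonconstant assignment of the variables. Some constraint is not weakly satisfied: an auxiliary one if T = F, and an original one if T ≠ F. All its terminals $y_i$ lie in the class opposite to its terminal z. By (13), δ(P) ≤ γ(p), and so β ≤ γ(p)/√2. (Q.E.D.)

**Theorem 3.** Fix k ≥ 2. For sets of n rational points in unrestricted dimension, the following problems are NP-hard.

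(i) For fixed 0 < ε < 1, to distinguish $\bar\beta(k)\ge1/\sqrt8$ from $\bar\beta(k)\le n^{-1+\epsilon}$.

(ii) For fixed 1/√8 ≤ b < 1/√2 and 0 < ε < b − g(b), to distinguish $\bar\beta(k)\ge b$ from $\bar\beta(k)\le g(b)+\epsilon$.

*Proof.* (i) Apply Lemmas 5 and 6 with p = 1/2. Then ρ = a = 1/√2, q = 2 and γ(p) = 0. In each block $y_1,y_2$ are orthonormal and $z=(y_1+y_2)/2$, so we may take $y_1,y_2$ as coordinate vectors. The sines and cosines in (14) are rational, with O(log K) bits. Hence X has rational coordinates.

Let S be the number of terminals. By repeating constraints, we may assume that S exceeds any prescribed constant, and in particular that S ≥ max{6, k}. Fix an integer J ≥ 2/ε and take $K=S^J$. The construction takes polynomial time, and

$$n\le S(K+1)+k\le3S^{J+1}.$$

It follows that $n^{1-\epsilon}\le3S^{J-1}\le K/2$. Thus $2/K\le n^{-1+\epsilon}$, as required.

(ii) Choose b′ with b < b′ < 1/√2 and g(b′) < g(b) + ε/2. Apply Lemmas 5 and 6 with p = √2 b′ and a constant K > 4/ε. The two cases give $\bar\beta(k)\ge b'$ and $\bar\beta(k)<g(b)+\epsilon/2$.

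It remains to make the coordinates rational. Each point has at most q + 1 nonzero coordinates, and these come from a finite set of real numbers independent of the system. Replace those numbers by distinct nonzero rationals so close to them that each point moves by at most a small constant η.

For every partition P, both δ(P) and D(P) then change by at most 2η. Before the change, every k-partition has δ(P) ≤ 2 and D(P) ≥ √2, by the argument in Lemma 6(ii). All indices therefore change by O(η), uniformly in the system. A sufficiently small η completes the proof. (Q.E.D.)

**Corollary.** For fixed k ≥ 2 and 0 < ε < 1, it is NP-hard to approximate $\bar\beta(k)$ within a factor $n^{1-\epsilon}$. The factor n − 1 is attainable in polynomial time.

*Proof.* The first assertion follows from Theorem 3(i), applied with ε/2.

For the second, if $\bar\beta(k)\le1$, use Theorem 1. If $\bar\beta(k)>1$, the classes of a maximally separated partition P are the components of the graph joining points at distance at most D(P). They are found by trying all pairwise distances. Run both procedures and keep the better partition. (Q.E.D.)

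Theorems 2 and 3 show that, for two clusters and unless P = NP, g(b) is exactly the supremum of the separation which can be guaranteed in polynomial time when separation b is present. The sufficient condition b > 1 supplied by [1] and [2] can be weakened to b > 1/√2 if a maximally separated partition is required, and to b > 1/√8 if any index bounded away from zero will do. Neither constant can be lowered. For k ≥ 3 the same obstructions hold, but we do not know whether they are sharp.

## References

[1] J. C. Dunn, "Well-Separated Clusters and Optimal Fuzzy Partitions", *J. Cybern.* 4(1), 95–104, 1974.

[2] J. Wang and J. Chen, "Clustering to Maximize the Ratio of Split to Diameter", *Proc. ICML*, 2012; arXiv:1206.4605.

[3] Z. Karnin, E. Liberty, S. Lovett, R. Schwartz and O. Weinstein, "On the Furthest Hyperplane Problem and Maximal Margin Clustering", arXiv:1107.1358.

[4] M. Bressan, N. Cesa-Bianchi, S. Lattanzi and A. Paudice, "On Margin-Based Cluster Recovery with Oracle Queries", *Proc. NeurIPS*, 2021.

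[5] M. Bădoiu, S. Har-Peled and P. Indyk, "Approximate Clustering via Core-Sets", *Proc. STOC*, 2002.

[6] B. Aspvall, M. F. Plass and R. E. Tarjan, "A Linear-Time Algorithm for Testing the Truth of Certain Quantified Boolean Formulas", *Inform. Process. Lett.* 8, 1979.

[7] M. K. Kozlov, S. P. Tarasov and L. G. Khachiyan, "Polynomial Solvability of Convex Quadratic Programming", *Soviet Math. Dokl.* 20, 1979.

[8] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, "Proof Verification and the Hardness of Approximation Problems", *J. ACM* 45, 1998.

[9] R. Raz, "A Parallel Repetition Theorem", *SIAM J. Comput.* 27, 1998.

[10] H.-U. Simon, "A Tight Ω(log log n)-Bound on the Time for Parallel RAM's to Compute Nondegenerated Boolean Functions", *Proc. FCT*, Lecture Notes in Computer Science 158, 1983.

[11] P. Austrin, V. Guruswami and J. Håstad, "(2+ε)-Sat Is NP-hard", *SIAM J. Comput.* 46, 2017.

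[12] L. Barto, J. Bulín, A. Krokhin and J. Opršal, "Algebraic Approach to Promise Constraint Satisfaction", *J. ACM* 68, 2021; arXiv:1811.00970.
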